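# On the Exact Surrogate Gap between Contrastive and Supervised Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrastive loss with $K$ negative samples tracks the cross-entropy loss of the mean classifier up to an additive error, called the surrogate gap. The known two-sided bounds on this gap decrease in $K$, which has been offered as a reason why many negatives help. We show that the worst-case gap itself moves in the opposite direction. For representations of norm at most $L$, we compute it exactly once $K$ passes an explicit threshold. It is attained by a coin flip that ignores the label, and it *strictly increases* with $K$, towards $\ln\cosh L^2$. We also identify the optimal constant in the lower bound on the supervised loss. It is the larger of two explicit quantities, one given by the coin flip and the other by one-hot features. We prove this formula for every $K$ when $L=1$, and for all $(K,\ln L)$ outside a bounded set. For $L=1$, the optimal constant is smallest at $K=3$.

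## 1 Introduction

Contrastive learning trains a representation to distinguish a positive sample from $K$ negative samples, and large values of $K$ often work well (Chen et al., 2020). Arora et al. (2019), Nozawa & Sato (2021) and Ash et al. (2022) bounded the downstream loss from above by the contrastive loss, and drew different conclusions about $K$. Bao, Nagano & Nozawa (2022) added a *lower* bound. Their two bounds confine the difference between the losses to a band of width $4\ln\cosh L^2+2\ln(1+1/K)$. Since the band narrows as $K$ grows, they concluded that more negatives make the contrastive loss a better surrogate. The later two-sided bounds of Zhang et al. (2025) also narrow with $K$.

This reasoning depends on the bounds having the right shape, and no representation was shown to attain them. We therefore ask: *How large is the worst-case surrogate gap, and does it decrease with $K$?*

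We find that it eventually increases (Theorem 1), and we determine how far the lower bound of Bao et al. can be improved (Theorem 2). Two representations compete to be the worst case. One-hot features create a gap that decays with $K$, while label-independent noise creates a gap that grows with $K$. Table 1 shows the outcome for $L=1$.

**Table 1.** How much the contrastive loss can exceed the mean supervised loss when $L=1$. Each loss is measured from its chance level.

| $K$ | 1 | 2 | 3 | 4 | 5 | 16 | 64 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| Bound of Bao et al. | 1.561 | 1.273 | 1.155 | 1.091 | 1.050 | 0.928 | 0.883 | 0.868 |
| Exact value | 0.620 | 0.453 | **0.357** | 0.363 | 0.377 | 0.416 | 0.429 | 0.434 |

## 2 Formulation of Contrastive Learning

**Notation.** Throughout, $K\ge1$, $L>0$, $n=K+1$ and $\beta=L^2$. For normalized features, $\beta$ plays the role of the inverse temperature. The variables $\epsilon_0,\dots,\epsilon_K$ are independent uniform signs with average $\bar\epsilon$. We write
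$$\ell(s_0,\dots,s_K)=\ln\Big(\frac1n\sum_{k=0}^Ke^{\beta s_k}\Big).$$

**Contrastive representation learning.** We use the model of Arora et al. (2019). There are $C\ge2$ classes with prior $\pi$ and class-conditional distributions $\mathcal D_c$. Draw $c^+\sim\pi$, and then draw $x,x^+\sim\mathcal D_{c^+}$ independently. The negatives $x_1^-,\dots,x_K^-$ are independent draws from $\sum_c\pi_c\mathcal D_c$. The contrastive loss of a representation $f$ is
$$R_{\rm cont}(f)=\mathbb E\Big[-\ln\frac{e^{f(x)^\top f(x^+)}}{e^{f(x)^\top f(x^+)}+\sum_ke^{f(x)^\top f(x_k^-)}}\Big].$$

**Evaluation of representations.** With $\mu_c=\mathbb E_{\mathcal D_c}f$, the mean supervised loss is
$$R_\mu(f)=\mathbb E\Big[-\ln\frac{e^{f(x)^\top\mu_{c^+}}}{\sum_ce^{f(x)^\top\mu_c}}\Big].$$
A constant representation has losses $\ln n$ and $\ln C$. We measure the surrogate gap from these levels:
$$\Gamma(f)=\big(R_{\rm cont}(f)-\ln n\big)-\big(R_\mu(f)-\ln C\big).$$

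## 3 Optimal Surrogate Bounds

All proofs are in Appendices A and B.

### 3.1 Assumptions

**Bounded representations.** As in Bao et al., $f$ takes values in a Euclidean ball of radius $L$, of any finite dimension. The positive pair is conditionally independent, as described in Section 2.

**Class prior.** The prior is uniform, except in the two inequalities of Proposition 3.

Let $\Gamma^*(K,L)$ be the supremum of $\Gamma(f)$ over all $C$, all class-conditional distributions and all such $f$. It is the smallest constant for which the bound
$$R_\mu(f)\ge R_{\rm cont}(f)+\ln\frac C{K+1}-\Gamma^*(K,L)$$
always holds.

### 3.2 Main Results

Define
$$A=\ln\Big(1+\frac{e^\beta-1}{n}\Big),\qquad B=\mathbb E\ln(\cosh\beta+\bar\epsilon\sinh\beta).$$
Equivalently, $A=\ell(1,0,\dots,0)$ and $B=\mathbb E\,\ell(\epsilon_0,\dots,\epsilon_K)$. These values come from two representations of the same data. Let $x=(c,\epsilon)$ consist of the label and an independent uniform sign, and let $\mathbf e_0,\dots,\mathbf e_C$ be orthonormal.

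- The *one-hot representation* $f(x)=L\mathbf e_c$ has $\Gamma(f)\ge A-\ln(1+(e^\beta-1)/C)$. The right side tends to $A$ as $C\to\infty$.
- The *coin representation* $f(x)=L\epsilon\,\mathbf e_0$ has zero class means and independent scores $\pm\beta$. Hence $\Gamma(f)=B$ for every $C$.

Thus $\Gamma^*\ge\max\{A,B\}$. Our first result says that, beyond a threshold, no representation has a larger gap than the coin, in either direction.

**Theorem 1.** *Suppose that $K\ge8+2/\beta$ and $2^K\ge16K\beta$. For every $C$ and every $f$ with $\|f\|\le L$,*
$$\Big|R_\mu(f)-R_{\rm cont}(f)-\ln\frac C{K+1}\Big|\le B .$$
*The coin representation attains equality.*

For example, the hypothesis holds for all $K\ge16$ and $1/4\le\beta\le256$. The next result covers small $K$ and the transition between the two examples.

**Theorem 2.** *The identity*
$$\Gamma^*(K,L)=\max\{A,B\}$$
*holds in each of the following cases:*

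*(a) $K\le2/\beta-2$ or $K2^{K+1}\le\beta$, and then the maximum is $A$;*

*(b) $L=1$ and $K$ is arbitrary;*

*(c) $K\ge K_0$ and $L$ is arbitrary, where $K_0$ is an absolute constant.*

Cases (a) and (c) leave out only a bounded set of pairs $(K,\ln L)$. The following simpler bounds have no exceptions.

**Proposition 3.** *For all $K$, $L$, $C$ and every prior $\pi$, with entropy $H(\pi)$,*
$$R_\mu(f)\ge R_{\rm cont}(f)+H(\pi)-\ln n-\mathbb E\,\ell(1,\epsilon_1,\dots,\epsilon_K).$$
*The last expectation is at most $\min\{A+B,\ \ln\cosh\beta+\ln(1+1/n)\}$. In particular, $\Gamma^*\le2\max\{A,B\}$.*

*Let $R'_{\rm cont}$ be the contrastive loss with $n$ negatives and no positive term in the denominator. Then*
$$R_\mu(f)\ge R'_{\rm cont}(f)+H(\pi)-\ln n-B,$$
*with equality for the coin representation under the uniform prior.*

The proofs use the fact that the expected contrastive loss is concave in the *law* of the negative scores. We take tangents at the laws produced by the two examples. It remains to show that a representation cannot profitably combine the large positive score of the first example with the noisy negative scores of the second. This is a geometric constraint, which we read off from the second-moment matrix of $f$.

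### 3.3 Discussion

**Dependence on $K$.** The value $A$ strictly decreases in $K$. The value $B$ strictly increases, because an average of $n+1$ signs is the mean of its leave-one-out averages and the logarithm is strictly concave. Its limit is $\ln\cosh\beta$. The worst-case gap therefore grows throughout the range of Theorem 1. By Theorems 1 and 2(a), $\Gamma^*$ is minimized at $K=2/\beta+O(1)$ as $\beta\to0$, and at $K=\log_2\beta+O(\log\log\beta)$ as $\beta\to\infty$.

**Gap between upper and lower bounds.** A constant representation has $\Gamma=0$ and the coin has $\Gamma=B$. Any band that contains $R_\mu-R_{\rm cont}$ for all $f$ thus has width at least $B$, wherever it is centered. Restricting attention to accurate representations does not reduce the constant $B$. Indeed, $f=L(\sqrt{1-\eta}\,\epsilon\,\mathbf e_0+\sqrt\eta\,\mathbf e_c)$ has zero classification error for $0<\eta<1$, and its gap tends to $B$ as $\eta\to0$.

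**Summary.** More negatives make the contrastive loss more sensitive to within-class noise that the mean classifier ignores. Whatever the benefit of large $K$ is, it is not a smaller worst-case surrogate gap.

## 4 Comparison with Existing Work

**Surrogate bounds comparison.** Table 2 states the lower bounds on $R_\mu$ as upper bounds on $\Gamma$.

**Table 2.** In the last two rows the loss has $n$ negatives and no positive term in its denominator.

| Loss | Upper bound on $\Gamma$ | Reference |
|---|---|---|
| $R_{\rm cont}$ | $2\ln\cosh\beta+\ln(1+1/K)$ | Bao et al. (2022) |
| $R_{\rm cont}$ | $\max\{A,B\}$, optimal | Theorems 1 and 2 |
| $R'_{\rm cont}$, unit norm | $\frac12\mathbb E\lVert f(x)-\mu_{c^+}\rVert^2+e/\sqrt n$ | Zhang et al. (2025) |
| $R'_{\rm cont}$ | $B$, optimal | Proposition 3 |

Proposition 3 strictly improves the lower bound of Bao et al. for all $K$, $L$ and $\pi$. The bound of Zhang et al., which develops that of Wang et al. (2022), depends on $f$ and can be the better one when the within-class variance is small. Its worst-case value is $\frac12+e/\sqrt n$. The exact worst case is below $0.434$ and increases in $n$.

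**Related literature.** Arora et al. (2019) already observed that within-class spread can inflate the contrastive loss of a good representation. The coin is an example of that kind, and what is new here is its extremality. Zhang et al. (2025) and van Elst & Ghoshdastidar (2024) refine the *upper* bound of Bao et al. Whiteley (2026) shows that the normalized contrastive loss approaches its large-$K$ limit at rate $O(1/K)$. Awasthi et al. (2022) show that, for balanced and disjoint classes, the minimizer of the contrastive loss does not depend on $K$. Our results concern uniform approximation of one loss by the other, and do not imply that minimizers deteriorate.

**Remark on techniques.** We use the chord bound of Hoeffding (1963), the quadratic comparison of Bennett (1962), and the integral formula for the logarithm as applied to independent sums by Merhav & Sason (2020). The use of Fenchel's inequality in Proposition 3 is taken from Bao et al.

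## 5 Conclusion

Beyond an explicit threshold, the worst-case surrogate gap is that of a coin flip, and it grows with the negative sample size. Outside a bounded set of parameters, the coin and one-hot representations together give the optimal lower surrogate bound. We have not computed $K_0$, and at the parameters that Theorems 1 and 2 do not cover we know $\Gamma^*$ only within a factor of two. We also have not determined the optimal constant for a fixed $C$ when $A>B$.

# Appendix

## A Useful Lemmas

### A.1 Moments of the representation

Put $g=f/L$, $m_c=\mu_c/L$, $m=\mathbb Eg(x)$, $\Sigma=\mathbb E\,g(x)g(x)^\top$ and $M=\mathbb E_c\,m_cm_c^\top$.

We call $(x,c^+)$ the *anchor*. Given the anchor, the scores $S_0=g(x)^\top g(x^+)$ and $S_k=g(x)^\top g(x_k^-)$ are independent and lie in $[-1,1]$. The scores $S_1,\dots,S_K$ share a law $\nu$. Let $U_c=g(x)^\top m_c$. The conditional mean of $S_0$ and the first two moments of $\nu$ are
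$$a=U_{c^+},\qquad u=g(x)^\top m=\mathbb E_cU_c,\qquad\sigma=g(x)^\top\Sigma g(x).$$
The numerators of the two losses contribute equally, so
$$\Gamma=\Phi-\Psi,\qquad\Phi=\mathbb E\,\ell(S_0,\dots,S_K),\qquad\Psi=\mathbb E\ln\mathbb E_ce^{\beta U_c}.$$
We use six numbers, all in $[0,1]$:
$$t=\mathbb Ea=\operatorname{tr}M,\qquad q=\mathbb Eu=\|m\|^2,\qquad\tau=t-q,$$
$$r=(\mathbb E\sigma)^{1/2}=\|\Sigma\|_F,\qquad v=\mathbb E\,\mathbb E_cU_c^2=\operatorname{tr}\Sigma M,\qquad p=\mathbb Eu^2=m^\top\Sigma m.$$
We assume $r>0$, since otherwise $\Gamma=0$.

**Lemma 4.** *We have $\sigma\le r$, $p\le rq$, $p\le v\le t$ and*
$$v-p\ge r^2-r(1-t)-rq=r(r-1+\tau).$$
*Moreover, $\mathbb Ea^2\le t$, $\mathbb E(1-a)^2\le1-t$ and $\mathbb E(a-u)^2\le\tau$.*

*Proof.* We have $\Sigma\succeq M\succeq mm^\top$, $\operatorname{tr}\Sigma\le1$ and $\|\Sigma\|_{\rm op}\le r$. These give the first three claims. They also give $r^2-v=\operatorname{tr}\Sigma(\Sigma-M)\le r(1-t)$, and the display follows. The remaining claims follow from $|a|\le\|m_{c^+}\|$ and $|a-u|\le\|m_{c^+}-m\|$. ∎

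**Lemma 5.** *Let $\lambda(y)=(e^{-\beta y}-1+\beta y)/y^2$ and $\lambda=\lambda(2)$. Then*
$$\Psi\ge\beta q+\lambda(v-p).$$
*If $z:=\beta^{-1}\ln\mathbb E_ce^{\beta U_c}\le z_0$ for every anchor, where $z_0\ge0$, then $\lambda$ can be replaced by $\lambda(1+z_0)$.*

*Proof.* The function $(e^y-1-y)/y^2$ is increasing and $U_c-z\ge-(1+z_0)$. Hence
$$1=\mathbb E_ce^{\beta(U_c-z)}\ge1+\beta(u-z)+\lambda(1+z_0)\,\mathbb E_c(U_c-z)^2.$$
Use $\mathbb E_c(U_c-z)^2\ge\mathbb E_cU_c^2-u^2$ and average over the anchor. The choice $z_0=1$ is always allowed. ∎

### A.2 Two tangent bounds

**Lemma 6.** *Let $S_1,\dots,S_K$ and $S'_1,\dots,S'_K$ be two independent i.i.d. sequences in $[-1,1]$. For a constant $y_0\ge0$, put $\psi(s_1,\dots,s_K)=\ln(y_0+\sum_ke^{\beta s_k})$. Then*
$$\mathbb E\psi(S)-\mathbb E\psi(S')\le K\big\{\mathbb E\psi(S_1,S_2',\dots,S_K')-\mathbb E\psi(S')\big\}.$$

*Proof.* Let $\varphi(y)=\mathbb E\exp(-ye^{\beta S_1})$, and define $\tilde\varphi$ likewise from $S_1'$. The formula $\ln X=\int_0^\infty(e^{-y}-e^{-yX})\,dy/y$ gives
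$$\mathbb E\psi(S)-\mathbb E\psi(S')=\int_0^\infty e^{-yy_0}(\tilde\varphi^K-\varphi^K)\frac{dy}y.$$
Apply $\tilde\varphi^K-\varphi^K\le K\tilde\varphi^{K-1}(\tilde\varphi-\varphi)$ and use the formula again. ∎

We now introduce constants that depend only on $K$ and $\beta$:
$$\delta=e^{2\beta}-1,\qquad T=\tanh\beta,\qquad\rho=n/\delta,\qquad h(j)=\tfrac12\ln\Big(1+\frac1{\rho+j}\Big).$$
At a vector of signs, flipping one argument of $\ell$ from $-1$ to $1$ increases $\ell$ by $2h(j)$ if $j$ of the other arguments equal $1$. With $N\sim{\rm Bin}(K,\frac12)$ and $N'\sim{\rm Bin}(K-1,\frac12)$, let
$$D=\mathbb Eh(N),\qquad D_+=\mathbb Eh(N'+1),\qquad D_-=\mathbb Eh(N'),$$
$$J=K(D-D_+)=K(D_--D)>0,$$
$$\kappa_j=\tfrac12\Big(h(j)-\frac\beta{n+\delta j}\Big),\qquad\kappa=\mathbb E\kappa_{N'+1},$$
$$w=\frac1{K+e^\beta},\qquad\gamma=\ln\big(1+w(e^\beta-1)\big)-w\beta.$$

Let $F_\pm=\mathbb E\,\ell(\pm1,S_1,\dots,S_K)$, where the $S_k$ are i.i.d. with law $\nu$. When $\nu$ is uniform on $\{\pm1\}$, we have $F_\pm=B\pm D$. Convexity of $\ell$ in its first argument gives
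$$\Phi\le\mathbb E\Big[\frac{1+a}2F_++\frac{1-a}2F_-\Big].\tag{1}$$
Finally, let $\psi_Y(s)=\ln(Y+e^{\beta s})$. Its *chord gap* is
$$G_Y(s)=\frac{1+s}2\psi_Y(1)+\frac{1-s}2\psi_Y(-1)-\psi_Y(s)\ge0.$$

**Lemma 7.** *Let $\nu$ be any law on $[-1,1]$, with first two moments $u$ and $\sigma$. Let $Y_\pm=e^{\pm\beta}+\sum_{k=2}^Ke^{\beta\epsilon_k}$, independent of $S_1$. Then*
$$d_\pm:=B\pm D+KD_\pm u-F_\pm\ \ge\ K\,\mathbb EG_{Y_\pm}(S_1)\ \ge\ K\kappa(1-\sigma),\tag{2}$$
$$F_+\le A+Kw\beta u+K\gamma\sigma.\tag{3}$$

*Proof.* The first inequality in (2) is Lemma 6 with $S_k'=\epsilon_k$.

For the second, put $W=e^{\beta s}/(Y+e^{\beta s})$. Then $\psi_Y''=\beta^2W(1-W)$ and $\psi_Y'''=\beta^3W(1-W)(1-2W)$. If $Y\ge e^\beta$, then $W\le\frac12$ on $[-1,1]$, so $\psi''_Y$ increases in $s$ and decreases in $Y$.

The variables $Y_\pm$ take the values $Y_j=e^{-\beta}(K+\delta j)$, with $j=N'+1$ and $j=N'$ respectively. For $j\ge1$ we have $Y_j\ge e^\beta$. In terms of divided differences,
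$$G_{Y_j}(s)=(1-s^2)\,\psi_{Y_j}[-1,s,1]\ge(1-s^2)\,\psi_{Y_j}[-1,-1,1]=(1-s^2)\kappa_j,$$
and $\kappa_j$ decreases in $j\ge1$.

It remains to treat $j=0$. For fixed $s$, the derivative $\partial_YG_Y(s)$ is a fraction with a positive denominator and a numerator affine in $Y$. Since $G_Y(s)$ is nonnegative and tends to $0$ as $Y\to0$ or $Y\to\infty$, it is unimodal in $Y$. Also $G_{1/Y}(s)=G_Y(-s)$ and $1/Y_1\le Y_0\le Y_1$. Hence
$$G_{Y_0}(s)\ge\min\{G_{Y_1}(s),G_{Y_1}(-s)\}\ge(1-s^2)\kappa_1.$$
So $G_{Y_\pm}(s)\ge(1-s^2)\kappa_{N'+1}$ for both signs, which proves (2).

For (3), apply Lemma 6 with $S'_k=0$. With $Y=K-1+e^\beta$, we have $\psi_Y'(0)=w\beta$ and $\psi_Y[0,0,s]\le\psi_Y[0,0,1]=\gamma$. ∎

Writing $d=\min\{d_+,d_-\}$, inequality (1) gives
$$\Phi\le B+Dt+KDq-J\,\mathbb E[au]-\mathbb Ed.\tag{4}$$

### A.3 Estimates of the constants

Let $b=2\beta/\delta=\beta\coth\beta-\beta$. We will use
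$$n+2\rho=n/T,\qquad bT=\beta(1-T),\qquad1-b\ge\beta-\beta^2/3.$$

**Lemma 8.**

*(i) $D\le\beta/n$, and $\ln\cosh\beta-B\le\min\{D,\ n^{-1}\ln\cosh\beta\}$.*

*(ii) $K\kappa\ge\frac T2\big(\frac K{n+T}-b\big)$. If $\beta\le1$ and $n\ge3$, then also $K\kappa\ge\frac T2\big(\beta-\frac{\beta^2}3\big)\big(1-\frac3n\big)$.*

*(iii) If $\rho>1$, then $D+\frac J4\le\frac{T(1+3T/4)}{n-2T}$.*

*(iv) $J\le\frac K{4\rho^2}$, and $D+\frac J4\le\frac5{4n}+\frac5{n(n+1)}+\big(1+\frac K4\big)\beta2^{-K}$.*

*Proof.* (i) By symmetry,
$$D=\mathbb E[\bar\epsilon\,\ell(\epsilon_0,\dots,\epsilon_K)]=\mathbb E[\bar\epsilon\operatorname{artanh}(T\bar\epsilon)]\le\beta\,\mathbb E\bar\epsilon^2=\beta/n.$$
Comparing power series gives $\ln\cosh\beta-B=-\frac12\mathbb E\ln(1-T^2\bar\epsilon^2)\le D$. Concavity of the logarithm gives
$$B=\tfrac12\mathbb E\ln\big(1+(1-\bar\epsilon^2)\sinh^2\beta\big)\ge(1-1/n)\ln\cosh\beta.\tag{5}$$

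(ii) Let $X\sim{\rm Bin}(k,\frac12)$, $y>1$ and $I=\mathbb E(y+X)^{-1}$. Shifting the summation index gives $\mathbb E\frac{k-X}{y+X}=\mathbb E\frac X{y+X-1}$. Hence $(k+y)I-1\le1-(y-1)I$, that is,
$$\mathbb E\frac1{y+X}\le\frac2{k+2y-1}.\tag{6}$$
Convexity of $h$ gives $D_+\ge h(n/2)=\frac12\ln(1+2T/n)\ge T/(n+T)$. Applying (6) to $N'$ with $y=\rho+1$, we obtain
$$\kappa\ge\frac T2\Big(\frac1{n+T}-\frac b{n-T}\Big)=\frac T2\cdot\frac{(1-b)n-(1+b)T}{n^2-T^2}.$$
The first claim follows from $K\le n-T$. If $\beta\le1$, then $(1+b)T=\beta+T(1-\beta)\le2\beta-\beta^2\le2(1-b)$. So $K\kappa\ge\frac T2(1-b)(n-1)(n-2)/n^2$, which gives the second claim.

(iii) By (6), $D\le\frac12\mathbb E(\rho+N)^{-1}\le T/(n-2T)$. Together with $D_+\ge T/(n+T)$, this gives $J\le3T^2/(n-2T)$.

(iv) We have $J=\mathbb E[N(h(N-1)-h(N));\,N\ge1]$ and
$$h(j-1)-h(j)\le\frac1{2((\rho+j)^2-1)}\qquad(j\ge1).$$
This gives the first claim. For the second, use $h(0)\le\beta$ and
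$$2h(j)\le\frac1{j+1}+\frac{3/2}{(j+1)(j+2)}\quad(j\ge1),\qquad\frac j{j^2-1}\le\frac1{j+1}+\frac4{(j+1)(j+2)}\quad(j\ge2).$$
Since $\mathbb E\frac1{N+1}\le\frac2n$ and $\mathbb E\frac1{(N+1)(N+2)}\le\frac4{n(n+1)}$, we get
$$D\le\frac1n+\frac3{n(n+1)}+\beta2^{-K},\qquad J\le\frac1n+\frac8{n(n+1)}+K\beta2^{-K}.\qquad∎$$

### A.4 Comparison with the two examples

**Lemma 9 (coin).** *Let $\zeta=\dfrac{J^2r}{4(\beta-nD+Jr)}$, so that $\zeta\le J/4$. Then*
$$\Gamma\le B+\max\Big\{(1-r)\big(D+\zeta-K\kappa(1+r)\big),\ \ D+\zeta-K\kappa(1-r^2)-\lambda r^2\Big\}.$$
*In particular, $\Gamma\le B$ whenever*
$$D+J/4\le\min\{\lambda,K\kappa\}.\tag{7}$$

*Proof.* Combining (2), (4) and Lemma 5,
$$\Gamma-B\le D\tau-(\beta-nD)q-J\,\mathbb E[au]-K\kappa(1-r^2)-\lambda(v-p).$$
By Lemma 4, $\mathbb E[au]=p+\mathbb E[(a-u)u]\ge p-\sqrt{\tau p}$ and $q\ge p/r$. Since $\beta\ge nD$, the second and third terms together are at most
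$$-\Big(\frac{\beta-nD}r+J\Big)p+J\sqrt{\tau p}\le\zeta\tau.$$
Using Lemma 4 again,
$$\Gamma-B\le(D+\zeta)\tau-K\kappa(1-r^2)-\lambda r\max\{0,\ r-1+\tau\}.$$
On $0\le\tau\le1$, the right side is largest at $\tau=1-r$ or at $\tau=1$. ∎

**Lemma 10 (one-hot).** *Suppose that $\Psi\ge\beta q+K\gamma(v-p)$, as is the case when $K\gamma\le\lambda$. Suppose also that there are constants $\alpha$, $\chi$ and $\xi\ge0$ such that, for every anchor,*
$$F_-\le A-2\alpha+(Kw\beta+2\chi)u+(K\gamma+2\xi)\sigma.\tag{8}$$
*Put $P=\alpha-(K\gamma+\xi)r$ and $Q=\beta(1-Kw)-K\gamma r$. If $P,Q\ge0$ and $4PQ\ge\chi^2r$, then $\Gamma\le A$.*

*Proof.* By (1), (3), (8) and Lemma 4,
$$\begin{aligned}\Phi&\le A+Kw\beta q+K\gamma r^2+\mathbb E[(1-a)(-\alpha+\chi u+\xi\sigma)]\\&\le A+Kw\beta q+K\gamma r^2-(\alpha-\xi r)(1-t)+|\chi|\sqrt{(1-t)rq}.\end{aligned}$$
Lemma 4 also gives $\Psi\ge\beta q+K\gamma(r^2-r(1-t)-rq)$. Subtracting,
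$$\Gamma-A\le-P(1-t)-Qq+|\chi|\sqrt{r(1-t)q}\le0.\qquad∎$$

## B Proofs of Main Results

### B.1 Proof of Theorem 1

**The bound $\Gamma\le B$.** We verify (7).

Let $\beta\ge1$. Then $K\ge9$, $T>0.7615$, $bT<0.2385$ and $\lambda>0.28$. Lemma 8(ii) gives
$$K\kappa>0.199\qquad\text{whenever }\beta\ge1,\ K\ge9.\tag{9}$$
Lemma 8(iv) and $2^K\ge16K\beta$ give
$$D+J/4\le\tfrac18+\tfrac1{22}+\tfrac1{16}\big(\tfrac19+\tfrac14\big)<0.194.$$

Let $\beta\le1$. Then $n\ge9+2/\beta$ and $\rho>1$. By Lemma 8(iii),
$$D+\frac J4\le\frac{\beta^2(1+3\beta/4)}{2+7\beta}\le\frac{\beta^2}{2(1+\beta)}\le\lambda.$$
The last step is the inequality $e^{-2\beta}\ge(1-\beta)/(1+\beta)$. Moreover,
$$(n-2T)\Big(1-\frac3n\Big)\Big(\beta-\frac{\beta^2}3\Big)\ge(2+4\beta)\Big(1-\frac\beta3\Big)\ge2+\frac{3T}2.$$
By Lemma 8(ii) and (iii), this implies $D+J/4\le K\kappa$.

**The bound $\Gamma\ge-B$.** Jensen's inequality gives $\Phi\ge\beta(t+Kq)/n=\beta q+\beta\tau/n$. The divided-difference argument of Lemma 7, applied to $e^{\beta s}$, gives
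$$e^{\beta s}\le\big(1+Ts-\omega(1-s^2)\big)\cosh\beta\quad(|s|\le1),\qquad\omega=T(1-b)/2.$$
We bound $\Psi$ using this inequality, Jensen's inequality and $v\le t$. The result is
$$\Gamma+\ln\cosh\beta\ \ge\ Z:=\beta q+\frac{\beta\tau}n-\ln\big(1+Tq-\omega(1-t)\big).$$
By Lemma 8(i), it suffices to show that $Z\ge D$ or $Z\ge n^{-1}\ln\cosh\beta$. Note that $q+\tau+(1-t)=1$.

If $\beta\ge1$, then $Z\ge(\beta-T)q+(\beta/n)\tau+\omega(1-t)$. Each coefficient is at least $D$, because $\beta-T>0.23$, $\omega>0.26$, $D<0.194$ and $D\le\beta/n$.

If $\beta\le1$, then
$$Z\ge\big(\beta q-\ln(1+Tq)\big)+\frac\beta n\tau+\frac\omega{1+T}(1-t).$$
The ratio
$$\frac{\beta q-\ln(1+Tq)}{q^2}=\frac{\beta-T}q+\frac{Tq-\ln(1+Tq)}{q^2}$$
decreases in $q$ and equals $\ln\cosh\beta$ at $q=1$. Since $T\ge3\beta/4$ and $1-b\ge2\beta/3$, we have $\omega/(1+T)\ge\beta^2/8$. So the last two coefficients are at least $\beta^2/n\ge2n^{-1}\ln\cosh\beta$. Hence
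$$Z\ge\big(q^2+2(1-q)\big)\,n^{-1}\ln\cosh\beta\ge n^{-1}\ln\cosh\beta.\qquad∎$$

### B.2 Proof of Theorem 2(a)

In all parts of Theorem 2, the examples of Section 3.2 supply the lower bound on $\Gamma^*$. Only the upper bound needs proof.

**The case $K\le2/\beta-2$.** For $s\ge0$ we have $\psi_Y''(s)\le e^{\beta s}\psi_Y''(0)$. Also $w(1-w)\le K/n^2$. Integrating twice gives, for all $K$ and $\beta$,
$$K\gamma\le(1-1/n)^2(e^\beta-1-\beta).\tag{10}$$
In the present case $1/n\ge\beta/2$, so
$$K\gamma\le\frac{\beta^2}2\cdot\frac{(1-\beta/2)^2}{1-\beta/3}\le\frac{\beta^2}2e^{-2\beta/3}\le\beta^2\int_0^1(1-y)e^{-2\beta y}dy=\lambda.$$
The second step compares the series of the logarithms, and the third is Jensen's inequality.

For all $K$ and $\beta$,
$$F_+-F_-\ge\ln\frac{ne^\beta}{Ke^\beta+e^{-\beta}}\ge\frac{1-e^{-2\beta}}n\ge\frac{2\beta e^{-\beta}}n.$$
By (3), condition (8) therefore holds with
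$$\alpha=\beta e^{-\beta}/n,\qquad\chi=\xi=0.\tag{11}$$
Since $n\le2/\beta-1\le(2/\beta)e^{-\beta/2}$, we have $\alpha\ge K\gamma$. Also $\beta(1-Kw)\ge\beta/n\ge\alpha$. Thus $P,Q\ge0$, and Lemma 10 applies.

**The case $z:=\beta2^{-K}\ge2K$.** The maximum is convex, so its expectation can only increase when each $S_k$ is replaced by a sign with mean $u$. Hence
$$F_-\le\beta\,\mathbb E\max_{k\ge1}S_k\le\beta-2z(1-u)^K\le\beta-2z+2Kzu.$$
Since $A\ge\beta-\ln n$, condition (8) holds with $\alpha=z-\frac12\ln n$, $\xi=0$ and $\chi=Kz-Kw\beta/2\in[0,Kz]$.

We have $w\beta+\gamma\le\ln2$, $\ln n\le K\ln2$ and $\beta\ge4K$. It follows that $K\gamma\le\lambda$, $P\ge0.48z$ and $Q\ge0.82\beta$. Therefore $4PQ\ge1.5\cdot2^Kz^2\ge K^2z^2$, and Lemma 10 applies. ∎

### B.3 Proof of Theorem 2(b)

Here $\beta=1$ and $\lambda=0.2838\ldots$. The tables below evaluate the explicit formulas of Appendix A, rounded to four decimals.

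For $K\ge7$, Lemma 8(ii) and (iii) give $D+J/4<0.185<K\kappa$. Both estimates are monotone in $K$, so it is enough to check them at $K=7$. Thus (7) holds. For smaller $K$ we have:

| $K$ | $D$ | $J$ | $K\kappa$ |
|---|---|---|---|
| 3 | 0.2252 | 0.1627 | 0.1596 |
| 4 | 0.1742 | 0.1319 | 0.1791 |
| 5 | 0.1418 | 0.1092 | 0.1928 |
| 6 | 0.1194 | 0.0925 | 0.2026 |

- For $K=5$ and $K=6$, condition (7) holds.
- For $K=4$, we have $\zeta\le J^2r/(4(1-5D))\le0.034r$. The first entry of the maximum in Lemma 9 is nonpositive. The second is at most $-0.0048+0.034r-0.104r^2$, which is always negative. So $\Gamma\le B$.
- For $K=3$ and $r\ge0.765$, we have $\zeta\le0.03r$. The first entry is again nonpositive. The second is at most $0.0657+0.03r-0.124r^2\le0.0161$. Since $A=0.35737\ldots$ and $B=0.34039\ldots$, we get $\Gamma\le A$.

It remains to treat $K=1,2$, and $K=3$ with $r\le0.765$. Put $w_-=1/(K+e^{-1})$. When $\beta=1$, we have $|\psi_Y'''|\le1/(6\sqrt3)<1/10$. Lemma 6 with $S_k'=0$ and Taylor's formula give
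$$F_-\le-\ln(nw_-)+Kw_-u+K\Big(\frac{w_-(1-w_-)}2+\frac1{60}\Big)\sigma.$$
This is (8) with
$$2\alpha=\ln\frac{w_-}w,\qquad2\chi=K(w_--w),\qquad2\xi=K\Big(\frac{w_-(1-w_-)}2+\frac1{60}-\gamma\Big).$$
Since $P$ and $Q$ decrease in $r$, it suffices to check the largest value of $r$:

| $K$ | $r$ | $K\gamma$ | $\xi$ | $\chi$ | $P$ | $Q$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 0.1109 | 0.0020 | 0.2311 | 0.3870 | 0.6201 |
| 2 | 1 | 0.1972 | 0.0400 | 0.2104 | 0.1075 | 0.3789 |
| 3 | 0.765 | 0.2636 | 0.0498 | 0.1831 | 0.0250 | 0.2737 |

In each row $K\gamma<\lambda$ and $4PQ>\chi^2r$. In the last row, $4PQ>0.027$ and $\chi^2r<0.026$. Lemma 10 gives $\Gamma\le A$. ∎

### B.4 Proof of Theorem 2(c)

Theorem 1 and part (a) leave two ranges of $\beta$. Asymptotic notation below refers to $K\to\infty$. It is uniform in $\beta$ within the range, in the data distribution, in $f$ and in the anchor.

#### First range: $2/\beta-2<K<2/\beta+8$

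Here $\beta\to0$ and $1/n=\beta/2+O(\beta^2)$. From the definitions, (5), (10) and Lemma 8, the following hold up to errors $O(\beta^4)$:
$$A=\frac\beta n+\frac{\beta^3}4,\qquad B=\frac{\beta^2}2-\frac{\beta^3}4,\qquad\lambda(y)=\frac{\beta^2}2-\frac{y\beta^3}6\quad(1\le y\le2),$$
$$D\le\frac\beta n,\qquad J\le\frac{\beta^3}2,\qquad K\kappa\ge\frac{\beta^2}2-\frac{11\beta^3}{12},\qquad K\gamma\le\frac{\beta^2}2-\frac{\beta^3}3.$$

Suppose that $r\ge0.97$. For large $K$, the first entry of the maximum in Lemma 9 is nonpositive. The sum of $B$ and the second entry is at most
$$\frac\beta n+\Big(\frac5{24}+\frac7{12}(1-r^2)\Big)\beta^3+O(\beta^4).$$
The coefficient of $\beta^3$ is below $0.243$, so this is less than $A$ for large $K$.

Suppose that $r\le0.97$. In the notation of Lemma 5, Hoeffding's lemma gives $z\le u+\beta/2\le\sqrt r+\beta/2\le0.99$ for large $K$. Since $\lambda(1.99)>K\gamma$ for large $K$, the first hypothesis of Lemma 10 holds. With the constants (11), both $P$ and $Q$ are at least $(0.03-o(1))\beta^2/2$. Hence $\Gamma\le A$.

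#### Second range: $2^K/(16K)<\beta<K2^{K+1}$

Now $\beta$ is exponentially large in $K$, while $D,J=O(K^2)$ by Lemma 8(iv). Since $\beta/4\le\lambda\le\beta/2$ and $p\le q$, Lemma 5 gives
$$\Psi\ge\tfrac\beta4(v+q).\tag{12}$$

Suppose first that $r\le1/16$. Then $\Pr(S_1>\frac12)\le4\sigma\le\frac14$ for every anchor, so $F_-\le\beta-\frac\beta2(3/4)^K$. Condition (8) holds with
$$\alpha=\tfrac\beta4(3/4)^K-\tfrac12\ln n,\qquad\chi=-Kw\beta/2=o(1),\qquad\xi=0.$$
Since $K(w\beta+\gamma)\le K\ln2$, we have $K\gamma\le\lambda$, and both $P$ and $Q$ tend to infinity. Lemma 10 gives $\Gamma\le A$.

From now on let $r>1/16$. We may assume $\Gamma\ge B$. By (2), $\Phi\le\mathbb EF_+\le B+D+KDq$, while $\Psi\ge\beta q$. So $q\le D/(\beta-KD)$. Thus $q$ is exponentially small, and so is $|u|\le\sqrt q$.

Put $\Lambda=B+D-A$. This is the value of $d_+$ when $\nu$ is the point mass at $0$, so $\Lambda\ge0.19$ by (2) and (9). Also $\Lambda\le\ln n$, because $B+D\le\beta$.

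*Step 1: rarely used directions.* Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalues at most $K^{-6}$. Write
$$y=\Pi g(x),\qquad\theta=\|y\|,\qquad\Theta=\mathbb E\theta^2=\operatorname{tr}\Pi\Sigma.$$
The top eigenvalue of $\Sigma$ is at least $r^2>1/256>K^{-6}$, so it is at most $1-\Theta$. Hence $\sigma\le1-\Theta$. Also $M\preceq\Sigma$ and $I-\Pi\preceq K^6\Sigma$. These facts give
$$1-\Theta>\tfrac1{256},\qquad d\ge0.19\,\Theta,\qquad t\le\Theta+K^6v.\tag{13}$$
We claim that every anchor satisfies
$$d\ge(\Lambda-o(1))\,\theta^2+0.09\,\Theta(1-\theta^2)-O(Kq).\tag{14}$$
In Steps 2 and 3 the anchor is fixed. We write $g=g(x)$ and $g_k=g(x_k^-)$. Note that $\mathbb E(y^\top g_k)^2=y^\top\Sigma y\le K^{-6}\theta^2$.

*Step 2: anchors with $\theta\ge1/K$.* We have $S_k\le\sqrt{1-\theta^2}+y^\top g_k$. Markov's inequality gives $\Pr(y^\top g_k>\theta^2/4)\le16K^{-4}$. So all negative scores are at most $1-1/(4K^2)$ with probability $1-O(K^{-3})$. Since always $\ell\le\beta\le A+\ln n$, it follows that
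$$F_+\le A+o(1),\qquad F_-\le\beta-\frac\beta{8K^2}.$$
We also have $KD_\pm u=o(1)$ and $B-D\ge\beta-O(K^2)$. Hence $d_+\ge\Lambda-o(1)$, and $d_-$ is exponentially large. This proves (14), because $\Lambda-o(1)\ge0.09$.

*Step 3: anchors with $\theta<1/K$.* Let $\tilde G$ be the chord gap of $e^{\beta(s-1)}$. With probability at least $\frac12$ we have $Y_\pm\in[e^\beta,Ke^\beta]$. In that case $\psi_{Y_\pm}''(s)\ge\beta^2e^{\beta(s-1)}/(2n)$, and hence $G_{Y_\pm}\ge\tilde G/(2n)$. So (2) gives $d\ge\frac18\mathbb E\tilde G(S_1)$.

The function $\tilde G$ is concave, vanishes at $\pm1$, and is at least $\frac12$ at $1-1/\beta$. For the event $\mathcal N=\{S_1>1-1/\beta\}$, we conclude that
$$\mathbb E[1-S_1;\,\mathcal N]=O(d/\beta),\qquad\mathbb E[1+S_1;\,\mathcal N^c]=O(d).\tag{15}$$
Since $y^\top g=\theta^2$ and $y^\top\Sigma g=y^\top\Sigma y$,
$$\mathbb E\big[(1+S_1)\,y^\top(g-g_1)\big]=(1+u)\theta^2-y^\top m-y^\top\Sigma y\ \ge\ \tfrac12\theta^2-\theta\sqrt q.$$
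We bound the left side from above using (15) and the Cauchy–Schwarz inequality.

- On $\mathcal N$, use $\|g-g_1\|^2\le2(1-S_1)$. The contribution is $O(\theta\sqrt{d/\beta})$.
- On $\mathcal N^c$, use $(1+S_1)^2\le2(1+S_1)$. The $L^2$ norm of $y^\top(g-g_1)$ is at most $\theta^2+K^{-3}\theta\le2\theta/K$. The contribution is $O(\theta\sqrt d/K)$.

Therefore $\theta^2=O(q+d/K^2)$. As $\Lambda\le\ln n$, this gives $\Lambda\theta^2\le d/2+O(Kq)$ for large $K$. Adding the inequality $0.09\,\Theta\le d/2$ from (13) proves (14).

*Step 4: conclusion.* Average (14) over the anchor and use (13). With $\eta=10^{-4}$ and $K$ large,
$$\mathbb Ed\ge(\Lambda+\eta)\Theta-O(Kq)\ge(\Lambda+\eta)t-O(K^7)(v+q).$$
By Lemma 4, $J\,|\mathbb E[au]|\le J\sqrt{tq}\le\eta t+O(K^4q)$. Substituting these bounds into (4) and subtracting (12), we obtain for large $K$
$$\Gamma\le B+(D-\Lambda)t+\Big(O(K^7)-\frac\beta4\Big)(v+q)\le(1-t)B+tA\le\max\{A,B\}.\qquad∎$$

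### B.5 Proof of Proposition 3

Lemmas 6–8 do not involve the prior. For any $\pi$, we still have $\mathbb Eu=q\ge0$ and $R_{\rm cont}=\ln n-\beta t+\Phi$. Fenchel's inequality $\ln\sum_ce^{\beta U_c}\ge H(\pi)+\beta\sum_c\pi_cU_c$ gives
$$R_\mu\ge H(\pi)-\beta t+\beta q.$$
By (2) and Lemma 8(i),
$$\Phi\le\mathbb EF_+\le B+D+KD_+q\le B+D+\beta q.$$
This proves the first inequality, because $B+D=\mathbb E\,\ell(1,\epsilon_1,\dots,\epsilon_K)$. Jensen's inequality gives both $D\le\beta/n\le A$ and $B+D\le\ln\cosh\beta+\ln(1+T/n)$.

For the second inequality, note that $R'_{\rm cont}=\ln n-\beta t+\mathbb E\,\ell(S_1,\dots,S_n)$, where all $n$ scores have law $\nu$. Apply Lemma 6 with $n$ summands, $y_0=0$ and uniform signs $S'_k$, and discard the nonnegative chord gap. This gives
$$\mathbb E\,\ell(S_1,\dots,S_n)\le B+nDq\le B+\beta q,$$
and the inequality follows. For the coin representation, $R_\mu=\ln C$ and $R'_{\rm cont}=\ln n+B$, so equality holds under the uniform prior. ∎
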